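# How Many Batches Do You Need When You Can't Experiment?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the confounded pure exploration transductive linear bandit (CPET-LB) problem of Zhao, Jun, Fiez and Jain, a learner chooses encouragements and users choose treatments. When the first stage linking the two is unknown, their algorithm repeatedly re-estimates it and redesigns the experiment. We show that this repetition is unavoidable, even with two candidates and a known gap, and we determine what each redesign is worth.

In dimension $d$, with oracle sample size $T$ and burn-in $B$, the minimax cost of $R$ batches is $T+B(dT/B)^{1/R}$, up to factors of $R$ and an additive $O(B\log d)$. For compliance problems with gap $\Delta$ and a fixed compliance rate of at least $p>1/2$, we find a sharp threshold at $R=\log(1/\Delta)/\log\frac p{1-p}$. Below it, an A/B test costs $\widetilde\Theta(\Delta^{-2}+d\Delta^{-2/R})$ samples. Above it, the cost is $\Theta(\Delta^{-2})$, however many treatments users can choose from.

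## 1 Introduction

Suppose an online service wants to compare two membership levels but can only offer coupons. If it knew how coupons affect choices, it could compute an optimal design and run the experiment once. Usually it does not know this. Since outcomes such as revenue take time to arrive, it can also revise the design only a few times.

Zhao et al. [1] formalize such experiments as CPET-LB and identify a circularity. The design for estimating the first stage $\Gamma$ depends on the estimate that the design will produce. Their algorithm, CPEUG, uses the estimate from the previous phase, and their analysis tracks the error through all phases. One might hope that a pilot study followed by one main experiment would do as well. We show that no fixed number of pilot studies is enough.

**Contributions.** For the general model, we give matching bounds on the trade-off between batches and samples (Section 3.2). In particular, attaining the guarantee of [1] requires $\Omega(\log d/\log\log d)$ batches on instances where CPEUG has $O(\log d)$ phases.

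For majority compliance, we determine the trade-off and locate the number of batches at which all dependence on $d$ disappears (Section 3.3). As compliance approaches $1/2$, near-optimal sample size can require polynomially many batches. Our lower bounds allow arbitrary estimators, randomization and data-dependent batch sizes.

**Related Works.** The lower bound in [1] concerns one non-adaptive estimator with known $\Gamma$. Earlier batch lower bounds for best-arm identification exploit an unknown gap or a large candidate set. Ours need neither. Appendix A gives a fuller discussion and credits the techniques we borrow.

### 1.1 General Problem Formulation

The learner is given a finite set of instruments $\mathcal Z$ spanning $\mathbb R^d$ and a finite set of candidates $\mathcal W\subset\mathbb R^d$. Choosing $z_t\in\mathcal Z$ reveals
$$x_t=\Gamma^\top z_t+\eta_t,\qquad y_t=x_t^\top\theta+\varepsilon_t,$$
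where $\theta$ and the invertible matrix $\Gamma$ are unknown.

**Assumption 1.** Given the past and $z_t$, the variable $\varepsilon_t$ is 1-sub-Gaussian, and $u^\top\eta_t$ is $\sigma_\eta^2$-sub-Gaussian for each unit vector $u$. Both are centered, and they may be dependent.

**Goal.** Find $w^*=\arg\max_{w\in\mathcal W}w^\top\theta$ with error probability at most $\delta\le1/4$. We write $\Delta$ for a lower bound on the gap between the best two candidates.

**Definition 1.** An *$(R,N)$-algorithm* takes at most $N$ samples in at most $R$ batches. The size and instruments of each batch depend only on earlier batches and private randomness.

Truncation turns any algorithm that is correct and stops within these limits with probability $1-\delta$ into an $(R,N)$-algorithm with error at most $\delta$.

For a distribution $\lambda$ on $\mathcal Z$, let $V(\lambda)=\sum_z\lambda_zzz^\top$. Let $\lambda_E$ maximize $\sigma_{\min}(V(\lambda))$, with value $\kappa_0$, and let $0<\gamma\le\sigma_{\min}(\Gamma)$. Define
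$$\phi(\lambda,\Gamma)=\max_{w,w'\in\mathcal W}\|\Gamma^{-\top}(w-w')\|_{V(\lambda)^{-1}},\qquad \rho=\inf_\lambda\phi(\lambda,\Gamma)^2,$$
$$L=\log\frac{|\mathcal W|}{\delta},\qquad T=\frac{\rho L}{\Delta^2},\qquad B=(d+L)\max\Big\{1,\frac{\sigma_\eta^2}{\gamma^2\kappa_0}\Big\}.$$
For two candidates with gap $\Delta$, the quantity $\rho/\Delta^2$ is the complexity $\rho^*$ of [1]. Up to constants, $B$ is then their burn-in term $(d+\log(1/\delta))M$.

### 1.2 Encouragement Designs

In a compliance problem, instruments and treatments are the basis vectors $e_1,\dots,e_d$, and $\Gamma_{ij}=\mathbb P(x=e_j\mid z=e_i)$.

**Majority Compliance.** For $p\in(1/2,1)$, let $\mathcal C(d,p,\Delta)$ be the class of compliance instances satisfying Assumption 1 with
$$\mathcal W=\{e_1,e_2\},\qquad \min_i\Gamma_{ii}\ge p,\qquad \|\theta\|_\infty\le1,\qquad|\theta_1-\theta_2|\ge\Delta.$$
Put $\alpha=2p-1$ and $q=(1-p)/p\le1-\alpha$. The matrix $H=I-\Gamma^\top$ satisfies $\|Hv\|_1\le(1-\alpha)\|v\|_1$. Summing its powers gives $\|\Gamma^{-\top}(e_1-e_2)\|_1\le2/\alpha$.

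**Motivating Example.** Suppose users encouraged toward $i$ comply with probability $p$ and otherwise choose an unknown treatment $\pi(i)$. Then
$$\theta_i=\mathbb E[y\mid z=e_i]/p-q\,\theta_{\pi(i)}.$$
Evaluating treatment 1 requires evaluating $\pi(1)$, then $\pi(\pi(1))$, and so on. Following this chain takes one batch per link and leaves a remainder of order $q^R$. Our lower bound replaces the chain by a tree, whose links stay hidden even when every encouragement is tried many times.

**Notation.** We write $\|v\|_A^2=v^\top Av$ and $[m]=\{1,\dots,m\}$. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between uses.

## 2 Estimators and Inference

To isolate the cost of learning a design, we first need an estimator that makes full use of a given design without knowing $\Gamma$.

### 2.1 Estimators

Let $K=2\lceil\log_2(2d)\rceil$. Run a fixed design matrix $Z$ a total of $K+1$ times, obtaining $(X_k,Y_k)$ for $0\le k\le K$. This takes one batch. The *refined 2SLS estimator* is defined by
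$$\theta^{(0)}=(Z^\top X_0)^{-1}Z^\top Y_0,\qquad \theta^{(k)}=\theta^{(k-1)}+(Z^\top X_0)^{-1}Z^\top(Y_k-X_k\theta^{(k-1)}),$$
$$\widehat\theta=\frac2K\sum_{k=K/2+1}^K\theta^{(k)}.$$

### 2.2 Confidence Intervals

**Theorem 1.** Let $L\ge1$ and $b=8\sqrt{d+L}$. Suppose $V=Z^\top Z$ is invertible and $V\succeq64\sigma_\eta^2b^2\gamma^{-2}I$. For each fixed $w$, with probability at least $1-e^{-L}/2$,
$$|w^\top(\widehat\theta-\theta)|\le C\|\Gamma^{-\top}w\|_{V^{-1}}\sqrt{L/K}.$$

The proof is in Appendix D.

## 3 Batched Experimental Design Algorithms

### 3.1 Warm-Up: Known First Stage

With known $\Gamma$, one batch suffices. The optimal design and the oracle estimator of [1] use $O((1+\sigma_\eta^2\|\theta\|^2)T+d)$ samples.

On $\mathcal C(d,p,\Delta)$, put $a=\Gamma^{-\top}(e_1-e_2)$ and choose encouragement $i$ with probability $|a_i|/\|a\|_1$. Then $\|a\|_1\operatorname{sign}(a_i)y$ has mean $\theta_1-\theta_2$ and variance $O(\alpha^{-2})$. So one batch of $O(\alpha^{-2}\Delta^{-2})$ samples suffices.

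### 3.2 Fully Unknown First Stage

Let $\lambda_G$ be a G-optimal design. The rounding procedure is stated in Appendix B.

> **Algorithm 1: Batched redesign**
>
> 1. Set $n=\lfloor N/(R(K+1))\rfloor$ and $\lambda_1=(\lambda_E+\lambda_G)/2$.
> 2. In batch $r$, round $\lambda_r$ to $n$ instruments and run this design $K+1$ times.
> 3. If $r<R$, compute the least squares estimate $\widehat\Gamma_r$ from this batch. Let $\lambda_{r+1}$ minimize $\phi(\lambda,\widehat\Gamma_r)$ over distributions with $\lambda\ge\lambda_E/2$.
> 4. Compute $\widehat\theta$ from the last batch and return $\arg\max_w w^\top\widehat\theta$.
>
> If a required inverse does not exist, return any candidate.

**Theorem 2.** Let $R\le d$. Algorithm 1 has error at most $\delta$ whenever
$$N\ge CR\Big(T+B\,(dT/B)^{1/R}+B\log(2d)\Big).$$

The proof, in Appendix E.1, shows that each redesign multiplies the excess variance by $O(RB/N)$. A contraction of this kind underlies the analysis in [1]. The next theorem shows that no algorithm can contract substantially faster.

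**Lower bound.** Let $\mathcal Z$ consist of the standard basis and a $1/2$-net of the unit sphere, and let $\mathcal W=\{0,e_1\}$. For $\gamma\le1$ and $\Delta\le1/2$, let $\mathcal G(d,\gamma,\Delta)$ contain the instances with
$$\|\Gamma-2\gamma I\|\le\gamma,\qquad\|\theta\|^2\le1/2,\qquad|\theta_1|=\Delta.$$
The noise is $\eta_t\sim\mathcal N(0,I)$ and $\varepsilon_t=\xi_t-\eta_t^\top\theta$, with an independent $\xi_t\sim\mathcal N(0,1/2)$.

Assumption 1 holds, and $\kappa_0=1/d$, so $B=(d+L)d/\gamma^2$. The convex hull of $\mathcal Z$ lies between the balls of radii $1/2$ and $1$. Thus $1/(9\gamma^2)\le\rho\le4/\gamma^2$, and $T$ is within constant factors of $T_0=L/(\gamma\Delta)^2$ throughout the class.

**Theorem 3.** Let $d\ge C$ and $R\le d$. Every $(R,N)$-algorithm with error at most $\delta$ on $\mathcal G(d,\gamma,\Delta)$ satisfies
$$N\ge\max\Big\{cT_0,\ \frac cR\,B\,(dT_0/B)^{1/R}-CB\Big\}.$$

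The proof is in Appendix C.1. Whenever $(dT_0/B)^{1/R}\ge C(R+\log d)$, Theorems 2 and 3 match within a factor $O(R^2)$, jointly in $d,\gamma,\Delta$ and $\delta$.

**Corollary 1.** Take $\gamma=1$, $\Delta=d^{-1/2}$ and $\delta=2e^{-d}$. For each fixed $R$, the optimal $R$-batch sample size on $\mathcal G$ is $\Theta(d^{2+1/R})$ as $d\to\infty$. Using $d^2\operatorname{polylog}(d)$ samples requires $\Omega(\log d/\log\log d)$ batches.

This follows by substituting $T_0=d^2$ and $B=2d^2$. On these instances the parameters in the unknown-$\Gamma$ theorem of [1] satisfy $\rho^*,M=O(d)$ and $\rho_0,L_\nu,L_\eta,\|\theta\|=O(1)$. That theorem gives $\widetilde O(d^2)$ samples, with $O(\log d)$ phases. Its repeated redesign therefore cannot be replaced by a bounded number of stages.

### 3.3 Majority Compliance

The family $\mathcal G$ has exponentially many instruments. Compliance problems have only $d$, yet they can require far more batches. Let $N^\star(R)$ be the least $N$ for which some $(R,N)$-algorithm has error at most $1/4$ throughout $\mathcal C(d,p,\Delta)$.

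**Theorem 4.** Let $d\ge3$ and $\Delta\le1/2$.

1. For every $R$, $N^\star(R)\ge c\Delta^{-2}$. If $q^R\ge1200\Delta$, then also
$$N^\star(R)\ge\frac{cq^2}{R}\,d\,\Delta^{-2/R}.$$
2. For every $R$,
$$N^\star(R)\le C\alpha^{-2}\Big(\Delta^{-2}+R\,d\,\Delta^{-2/R}\log(1/\Delta)\Big).$$
3. If $q^R\le\Delta/400$, then $N^\star(R)\le C\alpha^{-2}\Delta^{-2}$.

The proofs are in Appendices C.2, E.2 and E.3. Parallel repetition gives error $\delta$ at a further cost factor $O(\log(1/\delta))$.

Fix $p$ and put $R^*=\log(1/\Delta)/\log(1/q)$. With constants depending on $p$, and tildes hiding powers of $\log(1/\Delta)$, the theorem says
$$N^\star(R)=\begin{cases}\widetilde\Theta(\Delta^{-2}+d\Delta^{-2/R}),&R\le R^*-O(1),\\[2pt] \Theta(\Delta^{-2}),&R\ge R^*+O(1).\end{cases}$$
The burn-in of [1] is at least $d$. Theorem 4 identifies, within an additive constant, how many batches are needed to remove it.

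Part 3 is attained by an algorithm that cancels each noncomplier against a later user who takes the same treatment.

> **Algorithm 2: Follow the noncompliers**
>
> Start with $S=0$, with $n$ tokens $(1,+1)$, and with $n$ tokens $(2,-1)$. For each token $(i,s)$ present at the start of batch $k=1,\dots,R$:
>
> 1. Encourage $\ell_k=1+\lceil\alpha k\rceil$ users toward $i$.
> 2. Read their records in order, stopping after the first complier. Add $sy$ to $S$ for each record read.
> 3. For each noncomplier read, who chose $j$, create a token $(j,-s)$. If a complier was read, delete the token $(i,s)$.
>
> Return $e_1$ if $S>0$, and $e_2$ otherwise.

**Corollary 2.** Take $\Delta=10^{-4}$, $\alpha=d^{-1/4}$ and $d\ge C$. Then $O(d^{1/4})$ batches allow $O(d^{1/2})$ samples. Any algorithm with at most $cd^{1/4}$ batches needs $\Omega(d^{3/4})$ samples.

This follows from parts 1 and 3, since $\log(1/q)=\Theta(\alpha)$.

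**Remark.** Part 1 also holds when all $d$ treatments are candidates. Its hard instances have $\|\theta\|_\infty\le1/30$. Add $1/2$ to $\theta_1$ and $\theta_2$, which the learner can simulate. All other treatments then have constant gaps, and finding the best treatment solves the original problem.

## 4 Conclusion

The circularity identified in [1] is a property of the problem itself. With an unknown first stage, even an A/B test gains polynomially from each additional batch.

Some questions remain. Theorem 4 is not tight in $\alpha$ as $p\to1/2$, and we do not prove that the additive burn-in in Theorem 2 is necessary. Our budgets hold surely or with probability $1-\delta$, so expected sample size as $\delta\to0$ is a separate question. Finally, the compliance lower bound uses the mean-zero exclusion condition of [1]. It does not cover the stronger assumption that $\varepsilon$ is independent of $z$, although Theorem 3 does.

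## References

1. Y. Zhao, K.-S. Jun, T. Fiez, L. Jain. Adaptive experimentation when you can't experiment. arXiv:2406.10738, 2024.
2. T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.
3. Y. Chandak, S. Shankar, V. Syrgkanis, E. Brunskill. Adaptive instrument design for indirect experiments. arXiv:2312.02438.
4. M. Oprescu, B. Cho, N. Kallus. Efficient adaptive experimentation with noncompliance. arXiv:2505.17468.
5. N. Della Penna. What do we care about in bandits with noncompliance? arXiv:2603.09532.
6. J. Hahn, K. Hirano, D. Karlan. Adaptive experimental design using the propensity score. JBES, 2011.
7. T. Jin, Y. Yang, J. Tang, X. Xiao, P. Xu. Optimal batched best arm identification. arXiv:2310.14129.
8. A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity. COLT, 2017.
9. C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction. FOCS, 2019.
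10. A. Tuynman, R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425.
11. A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
12. E. Johnson, C. Pike-Burke, P. Rebeschini. Sample-efficiency in multi-batch reinforcement learning. arXiv:2310.01616.
13. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
14. M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
15. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
16. M. Kapralov, S. Lattanzi, N. Nouri, J. Tardos. Efficient and local parallel random walks. arXiv:2112.00655.
17. G. Forsythe, R. Leibler. Matrix inversion by a Monte Carlo method. Math. Tables Aids Comput., 1950.
18. B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.
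19. Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design. Math. Program., 2021.
20. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

# Appendix

## A Related Works

The closest work is [1], which builds on transductive design [2]. The model, the plug-in design and the mixing with $\lambda_E$ in Algorithm 1 come from there. Other work on adaptive instruments includes [3, 4, 5]. To our knowledge, none gives a trade-off between batches and samples.

Two stages can attain oracle efficiency in classical asymptotics [6], and three expected batches suffice for best-arm identification as $\delta\to0$ [7]. The batch lower bounds in [8] use many candidates. Those in [9, 10] use an unknown difficulty, and [10] shows that five batches suffice once the difficulty is known. Maiti et al. [11] separate adaptive from non-adaptive sampling in linear bandits with known measurement vectors. Johnson et al. [12] prove an $\Omega(\log\log d)$ batch bound in linear reinforcement learning.

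Theorem 3 is related to lower bounds for matrix-vector queries [13, 14], from which we take the idea of tracking the unobserved part of a random matrix. Those queries are exact and few. Here a batch may query every direction, and noise is the obstacle.

Theorem 4(1) uses pointer chasing [15]. Theorem 4(2) adapts the geometrically growing sampling budgets that Kapralov et al. [16] use for parallel random walks. Algorithm 2 is a branching version of the von Neumann–Ulam method [17]. The estimator in Section 2 combines iterative refinement with iterate averaging [18].

## B Standard Facts

**Rounding [19].** If $V(\lambda)$ is invertible and $n\ge Cd$, there are $z_1,\dots,z_n\in\mathcal Z$ with $\sum_tz_tz_t^\top\succeq\frac n2V(\lambda)$.

**G-optimality [20].** There is a design $\lambda_G$ with $\max_z\|z\|^2_{V(\lambda_G)^{-1}}=d$. Taking traces gives $V(\lambda)\preceq dV(\lambda_G)$ for every $\lambda$.

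**Net bound.** Let $F$ be a random matrix with at most $d$ rows and columns. Suppose $u^\top Fv$ is $s^2$-sub-Gaussian for all unit $u,v$. With $b=8\sqrt{d+L}$,
$$\mathbb P(\|F\|>sb)\le9^{2d}e^{-b^2/8}\le e^{-3d-8L}.\tag{1}$$
This holds because $\|F\|$ is at most twice the maximum of $u^\top Fv$ over two $1/4$-nets, each of size at most $9^d$.

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

We may assume $L\ge20$. Otherwise, take a majority vote over a constant number of parallel copies, which changes $N$, $T_0$ and $B$ by constant factors. Put
$$b=8\sqrt{d+L},\qquad\nu=\frac{100b^2}{\gamma^2},\qquad\bar n=\nu+\frac{4N}d,\qquad\chi=\frac{d+L}{512R\gamma^2\bar n}.$$
Note that $\chi<0.4$. We first show that a good design cannot be found quickly.

**Lemma 1.** Let $\Gamma-2\gamma I$ have independent $\mathcal N(0,1/\nu)$ entries. Suppose an $(R,N)$-algorithm observes only $x_t'=\Gamma^\top z_t+\mathcal N(0,I/2)$. Let $\Lambda_r=\nu I+2\sum z_tz_t^\top$, summing over the first $r$ batches. With probability at least $\frac23e^{-L/8}$,
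$$\sigma_{\min}(\Gamma)\ge\gamma\quad\text{and}\quad\|\Gamma^{-\top}e_1\|^2_{\Lambda_R^{-1}}\ge\frac{\chi^R}{5\gamma^2\nu}.\tag{2}$$

*Proof.* **Step 1: posterior increments.** Let $\mathcal F_r$ contain the private randomness and the first $r$ batches. Given $\mathcal F_r$, the columns of $\Gamma$ are independent Gaussians with covariance $\Lambda_r^{-1}$. The matrix $\Lambda_r$ is $\mathcal F_{r-1}$-measurable.

Put $\Gamma_r=\mathbb E[\Gamma\mid\mathcal F_r]$, with the conventions $\Gamma_{R+1}=\Gamma$ and $\Lambda_{R+1}^{-1}=0$. Given $\mathcal F_{r-1}$, the columns of $\Gamma_r-\Gamma_{r-1}$ are independent $\mathcal N(0,\Lambda_{r-1}^{-1}-\Lambda_r^{-1})$.

Let $a_r=\Gamma_r^{-\top}e_1$, or $0$ if $\Gamma_r$ is singular. Let $s_r=\|a_r\|_{\Lambda_r^{-1}}$, and split
$$s_{r-1}^2=\zeta_r^2+\beta_r^2,\qquad\zeta_r=\|a_{r-1}\|_{\Lambda_r^{-1}},\qquad\beta_r=\|a_{r-1}\|_{\Lambda_{r-1}^{-1}-\Lambda_r^{-1}}.$$
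Then $(\Gamma_r-\Gamma_{r-1})^\top a_{r-1}=\beta_rg_r$, where $g_r$ is standard Gaussian given $\mathcal F_{r-1}$. If $\beta_r=0$, draw $g_r$ independently and add it to $\mathcal F_r$. When the inverses exist,
$$a_r=a_{r-1}-\beta_r\Gamma_r^{-\top}g_r.\tag{3}$$

By Jensen's inequality, $\sqrt\nu\,u^\top(\Gamma_r-2\gamma I)v$ is 1-sub-Gaussian for unit $u,v$. So (1) shows that, except with probability $e^{-L}$,
$$\|\Gamma_r-2\gamma I\|\le\gamma/10\quad\text{and}\quad\|g_r\|\le b\qquad(1\le r\le R+1).\tag{4}$$
On this event, $\|\Gamma_r^{-1}\|\le1/\gamma$ and $\|2\gamma\Gamma_r^{-\top}-I\|\le1/19$.

**Step 2: each increment points into undersampled directions.** Since $\operatorname{tr}(\Lambda_r-\nu I)\le2N$, at least $d/2$ eigenvalues of $\Lambda_r$ are at most $\bar n$. In the span of their eigenvectors, choose a subspace of dimension $d'=\lceil d/2\rceil-1$ orthogonal to $a_{r-1}$. Let $\Pi_r$ be the projection onto it. This choice is $\mathcal F_{r-1}$-measurable, and
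$$\Pi_ra_{r-1}=0,\qquad\|v\|_{\Lambda_r^{-1}}\ge\|\Pi_rv\|/\sqrt{\bar n}\quad\text{for all }v.$$

Express $g_r$ in an $\mathcal F_{r-1}$-measurable orthonormal basis whose first $d'$ vectors span this subspace. Let $h=\sqrt{L/(16R)}$ if this is at least 1, and $h=0$ otherwise. Define
$$\mathcal E_r=\Big\{|g_{r,1}|\ge h,\quad\sum_{i=2}^{d'}g_{r,i}^2\ge d/4,\quad\sum_{i=2}^dg_{r,i}^2\le2d\Big\}.$$
The Gaussian tail lower bound gives $\mathbb P(|g_{r,1}|\ge h)\ge e^{-2h^2}$. Independence of the coordinates and chi-square concentration then give $\mathbb P(\mathcal E_r\mid\mathcal F_{r-1})\ge e^{-2h^2}(1-e^{-cd})$.

Since $R\le d$ and $d$ is large, (4) and all of $\mathcal E_1,\dots,\mathcal E_R$ hold with probability at least $\frac34e^{-L/8}-e^{-L}\ge\frac23e^{-L/8}$. We work on this event. For $r\le R$ it implies
$$\|g_r\|^2\le8\|\Pi_rg_r\|^2,\qquad\|\Pi_rg_r\|^2\ge\frac{d+L}{16R}.$$

**Step 3: the recursion.** If $\beta_r\ge\zeta_r$, projecting (3) gives
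$$s_r\ge\frac{\beta_r}{2\gamma\sqrt{\bar n}}\Big(\|\Pi_rg_r\|-\frac{\|g_r\|}{19}\Big)\ge\frac{\beta_r\|\Pi_rg_r\|}{4\gamma\sqrt{\bar n}}.$$
Because $\beta_r^2\ge s_{r-1}^2/2$, this yields $s_r^2\ge\chi s_{r-1}^2$.

If $\beta_r<\zeta_r$, then (3) and $\Lambda_r\succeq\nu I$ give
$$s_r\ge\zeta_r-\frac{\beta_rb}{\gamma\sqrt\nu}\ge0.9\zeta_r.$$
So $s_r^2\ge0.4s_{r-1}^2\ge\chi s_{r-1}^2$ in this case too.

Finally, $s_0^2=1/(4\gamma^2\nu)$. Equation (3) at $r=R+1$, where $\beta_{R+1}=s_R$, gives $\|\Gamma^{-\top}e_1\|_{\Lambda_R^{-1}}\ge0.9s_R$. Together these prove (2). ∎

**From designs to tests.** Draw $\Gamma$ as in Lemma 1. Independently, draw $\theta_2,\dots,\theta_d$ from $\mathcal N(0,1/(\gamma^2\nu))$, and set $\theta_1=t$. Let $\mathbb P_t$ be the law of $\Gamma$, the private randomness and the algorithm's observations. These observations are
$$x=\Gamma^\top z+\eta,\qquad y=z^\top\Gamma\theta+\xi.$$

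By (1), $\|\theta-te_1\|\le1/10$ and $\|\Gamma-2\gamma I\|\le\gamma/10$, each except with probability $e^{-L}=\delta/2$. So the algorithm errs with probability at most $2\delta$ under each of $\mathbb P_{\pm\Delta}$. Splitting according to its answer and applying Cauchy–Schwarz,
$$\int\sqrt{d\mathbb P_\Delta\,d\mathbb P_{-\Delta}}\le2\sqrt{2\delta}=4e^{-L/2}.\tag{5}$$

For fixed $\theta$ with $\|\theta\|^2\le1/2$, the observation $(x,y)$ can be simulated by adding independent Gaussian noise to $(x',\theta^\top x')$. Indeed, the means agree, and the covariances are ordered because
$$\tfrac12\|v+s\theta\|^2\le\|v\|^2+\tfrac12s^2\qquad(v\in\mathbb R^d,\ s\in\mathbb R).$$
Applying Lemma 1 conditionally on $\theta$ shows that (2) has $\mathbb P_0$-probability at least $\frac12e^{-L/8}$.

The density of $\mathbb P_t$ depends on $t$ only through the factor
$$f(t)=\int\exp\Big(-\sum_j(y_j-z_j^\top\Gamma\theta)^2-\frac{\gamma^2\nu}2\sum_{i\ge2}\theta_i^2\Big)\,d\theta_2\cdots d\theta_d.$$
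Gaussian integration shows that $\log f$ is quadratic with second derivative $-J$, where
$$J=\min_{u:\,u_1=1}\Big(2\sum_j(z_j^\top\Gamma u)^2+\gamma^2\nu\sum_{i\ge2}u_i^2\Big).$$
Hence $\sqrt{f(\Delta)f(-\Delta)}=f(0)e^{-J\Delta^2/2}$. On the event (2), we have $\gamma\|u\|\le\|\Gamma u\|$, so
$$J\le\min_{u:\,u_1=1}\|\Gamma u\|^2_{\Lambda_R}=\|\Gamma^{-\top}e_1\|_{\Lambda_R^{-1}}^{-2}\le J_*:=5\gamma^2\nu\chi^{-R}.$$

The left side of (5) is therefore at least $\frac12e^{-L/8-J_*\Delta^2/2}$. Since $L\ge20$, this forces $J_*\Delta^2\ge L/2$. Using $\gamma^2\nu=6400(d+L)$,
$$\frac1\chi\ge c\Big(\frac{L}{(d+L)\Delta^2}\Big)^{1/R}=c\,(dT_0/B)^{1/R}.$$
Substituting the definition of $\chi$ into $N=d(\bar n-\nu)/4$ gives the second bound in the theorem.

For the first, take $\Gamma=2\gamma I$ and $\theta=\pm\Delta e_1$. Each sample contributes KL divergence at most $16\gamma^2\Delta^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-16N\gamma^2\Delta^2}$, so $N\ge cT_0$. ∎

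### C.2 Proof of Theorem 4(1)

Taking $\Gamma=I$, $\theta=\pm\Delta e_1$ and standard Gaussian noise gives $N\ge1/(4\Delta^2)$ by Pinsker's inequality. Now suppose $q^R\ge1200\Delta$, and put
$$m=\big\lfloor q^2(1200\Delta)^{-2/R}\big\rfloor\ge1,\qquad k=\Big\lfloor\frac{d-2}{Rm^{R-1}}\Big\rfloor,\qquad\tau=\frac1{30\sqrt m}.$$
It suffices to prove $N\ge cdm/R$. If $k=0$, then $(d-2)m/R<m^R\le\Delta^{-2}$, and we are done. So assume $k\ge1$.

**Instance definition.** For each level $j\in[R]$ and each word $u\in[m]^{j-1}$, reserve a *cell* of $km^{R-j}$ treatments. The cells are disjoint, public, and exclude treatments 1 and 2. Each level contains $km^{R-1}$ treatments, so they all fit.

Draw the following *pointers* independently and uniformly.

- Treatment 1, at level 0, has one pointer into the level-1 cell.
- Each treatment in cell $u$ at a level $1\le j<R$ has $m$ pointers. Its $l$-th pointer goes into cell $ul$.

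A user encouraged toward a treatment with pointers complies with probability $p$. Otherwise the user follows one of its pointers, chosen uniformly. All other encouragements are obeyed.

Give each level-$R$ treatment $i$ an independent uniform sign $\sigma_i$. Let $\mu_i=\tau\sigma_i$ at level $R$, and $\mu_i=0$ elsewhere. Set $\theta=\Gamma^{-1}\mu$. Under encouragement $i$, let $y=\mu_i+\xi$ with an independent $\xi\sim\mathcal N(0,1/2)$.

At a treatment with pointers, $\theta$ equals $-q$ times its average over their targets. Elsewhere $\theta_i=\mu_i$. Thus $\|\theta\|_\infty\le\tau$ and $\theta_2=0$. Given $z$, the noise $\varepsilon=\xi-\eta^\top\theta$ is centered and $(1/2+\tau^2)$-sub-Gaussian. So the instance is in $\mathcal C(d,p,\Delta)$ whenever $|\theta_1|\ge\Delta$.

Each $u\in[m]^{R-1}$ determines a path $1,i_1,\dots,i_R$, where $i_{j+1}$ is the target of pointer $u_j$ of $i_j$. Write $i(u)=i_R$. These endpoints are in different cells, and
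$$\theta_1=(-q)^R\tau\,m^{-(R-1)}\sum_u\sigma_{i(u)},\qquad s^2:=\mathbb E\theta_1^2=\frac{q^{2R}}{900m^R}\ge(40\Delta)^2.$$
Let $n_i$ count the users encouraged toward $i$. We write $\operatorname{avg}_u$ for the average over $u\in[m]^{R-1}$.

**Step 1: a correct algorithm samples many endpoints heavily.** Encode its answer as $\widehat s\in\{\pm1\}$. Given the instance, the expectation of $\widehat s\theta_1$ is at least $|\theta_1|/2$ if $|\theta_1|\ge\Delta$, and at least $-|\theta_1|$ otherwise. Also $\mathbb E\theta_1^4\le3s^4$, so Hölder's inequality gives $\mathbb E|\theta_1|\ge s/\sqrt3$. Therefore
$$\mathbb E[\widehat s\theta_1]\ge\frac s{2\sqrt3}-\frac32\Delta\ge\frac s4.\tag{6}$$

Condition on the pointers and private randomness. The posterior mean of $\sigma_i$ is $\widehat\sigma_i=\tanh(2\tau Y_i)$, where $Y_i$ is the sum of the outcomes under encouragement $i$. These posterior means are martingales starting at zero, and each observation changes at most one of them. So their final values are uncorrelated. By Cauchy–Schwarz,
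$$\mathbb E[\widehat s\theta_1]\le s\big(\operatorname{avg}_u\mathbb E\widehat\sigma_{i(u)}^2\big)^{1/2}.$$
With (6), this gives $\operatorname{avg}_u\mathbb E\widehat\sigma_{i(u)}^2\ge1/16$.

Given the instance, apply Doob's $L^2$ inequality to the first $m$ noise terms under encouragement $i$. It gives
$$\mathbb E\big[\widehat\sigma_i^2\mathbf 1\{n_i\le m\}\mid\text{instance}\big]\le4\tau^2(2m^2\tau^2+4m)<1/32.$$
Since $\widehat\sigma_i^2\le1$, we conclude that
$$\operatorname{avg}_u\mathbb P(n_{i(u)}>m)\ge1/32.\tag{7}$$

**Step 2: few endpoints can be found in time.** Let $\omega$ collect all randomness other than the pointers. This includes the signs, the outcome noise, the private randomness, and each user's compliance coin and pointer index. Say a pointer is *read* when a user follows it. Since $\mu$ does not depend on the pointers, given $\omega$ the algorithm learns about pointers only by reading them.

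Fix $u$. For $1\le j<R$, let $S_j$ be the set of treatments in cell $u_1\cdots u_{j-1}$ whose pointer $u_j$ is read within the first $j$ batches. Let $S_R$ be the set of treatments $i$ in cell $u$ with $n_i>m$. Put $A_j=\{i_j\in S_j\}$ and $A_0=\varnothing$.

Condition on $\omega$, on all pointers leaving levels at most $j-2$, and on the pointers read in the first $j-1$ batches. This determines $i_{j-1}$ and $A_{j-1}$. It also determines the instruments of batch $j$, and hence $S_j$. If $A_{j-1}$ fails, the pointer leading to $i_j$ is unread, so $i_j$ is still uniform in its cell. Hence
$$\mathbb P(A_j\setminus A_{j-1})\le\frac{\mathbb E|S_j|}{km^{R-j}}.$$

Let $N_j$ count the users encouraged toward level $j$. For $j<R$, the set $S_j$ depends only on $u_1,\dots,u_j$, and its sizes over these $m^j$ prefixes sum to at most $N_j$. For $j=R$, its sizes over the $m^{R-1}$ words sum to at most $N_R/m$. In both cases $\operatorname{avg}_u|S_j|\le N_j/m^j$. Summing over $j$,
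$$\operatorname{avg}_u\mathbb P(A_R)\le\frac N{km^R}.$$
Together with (7), this gives $N\ge km^R/32\ge(d-2)m/(64R)$. ∎

## D Proof of the Confidence Interval

Let $E_k$ and $\varepsilon^{(k)}$ stack the two noises in repetition $k$. Put
$$\widetilde\Gamma=V^{-1}Z^\top X_0,\qquad F=V^{1/2}(\widetilde\Gamma-\Gamma)=V^{-1/2}Z^\top E_0,\qquad h_0=V^{-1/2}Z^\top\varepsilon^{(0)}.$$
By (1), $\|F\|\le\sigma_\eta b$ and $\|h_0\|\le b$, except with probability $2e^{-3d-8L}$. Condition on such a repetition 0.

Then $\|\widetilde\Gamma-\Gamma\|\le\gamma/8$. So $P=\widetilde\Gamma^{-1}V^{-1/2}$ satisfies $\sigma_\eta b\|P\|\le1/4$ and $\|FP\|\le1/4$. Substituting the model into the iteration gives $\theta^{(k)}-\theta=Ph_k$, where
$$h_k=FPh_{k-1}+g_k,\qquad g_k=V^{-1/2}Z^\top(\varepsilon^{(k)}-E_kPh_{k-1}).$$

If $\|h_{k-1}\|\le4b$, then $\sigma_\eta\|Ph_{k-1}\|\le1$. Thus $g_k'=g_k\mathbf 1\{\|h_{k-1}\|\le4b\}$ is a conditionally 4-sub-Gaussian vector. By (1), all $\|g_k'\|\le2b$ except with probability $Ke^{-3d-8L}$. On that event, induction gives $\|h_k\|\le4b$ and $g_k=g_k'$ for every $k$. Unrolling the recursion,
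$$\frac2K\sum_{k>K/2}h_k=e+\frac2K\sum_{j=1}^KM_jg_j',\qquad\|e\|\le2^{-K}b\le8\sqrt{L/K}.$$

Each $M_j$ is a sum of distinct powers of $FP$. So it is fixed by our conditioning and has norm at most $4/3$. In any fixed unit direction, the last term is therefore $(C/K)$-sub-Gaussian. Except with further probability $2e^{-3L}$,
$$|w^\top(\widehat\theta-\theta)|\le C\|P^\top w\|\sqrt{L/K}.$$

Finally, $P^\top w=(I-P^\top F^\top)V^{-1/2}\Gamma^{-\top}w$, so $\|P^\top w\|\le\frac54\|\Gamma^{-\top}w\|_{V^{-1}}$. The failure probabilities sum to less than $e^{-L}/2$. ∎

## E Proofs of Sample Complexity

### E.1 Proof of Theorem 2

Let $m=(K+1)n$. The assumption on $N$ ensures $n\ge CB$ and $m\ge N/(2R)$. By rounding, the Gram matrix of batch $r$ satisfies
$$V_r\succeq\tfrac m2V(\lambda_r)\succeq\tfrac14m\kappa_0I.$$
By (1), with probability at least $1-\delta/2$, all the matrices $F_r=V_r^{1/2}(\widehat\Gamma_r-\Gamma)$ with $r<R$ have norm at most $\sigma_\eta b$. On this event, $\sigma_{\min}(\widehat\Gamma_r)\ge\gamma/2$.

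Write $\phi_r=\phi(\lambda_r,\Gamma)$. For any difference $w$ of two candidates,
$$\|(\widehat\Gamma_r^{-\top}-\Gamma^{-\top})w\|=\|\widehat\Gamma_r^{-\top}F_r^\top V_r^{-1/2}\Gamma^{-\top}w\|\le\frac{2\sigma_\eta b}\gamma\sqrt{\frac2m}\,\phi_r.$$
Uniformly over $\lambda\ge\lambda_E/2$, it follows that
$$|\phi(\lambda,\widehat\Gamma_r)-\phi(\lambda,\Gamma)|\le32\sqrt{B/m}\,\phi_r.$$

The minimum of $\phi(\lambda,\Gamma)$ over these designs is at most $\sqrt{2\rho}$. Hence
$$\phi_{r+1}\le\sqrt{2\rho}+64\sqrt{B/m}\,\phi_r.$$
G-optimality gives $\phi_1^2\le2d\rho$. Since $64\sqrt{B/m}\le1/2$, we obtain
$$\phi_R^2\le C\rho\big(1+d(4096B/m)^{R-1}\big).$$

Apply Theorem 1 in the last batch to each $w^*-w$. Except with further probability $\delta/2$, every squared estimation error is at most
$$\frac{C\phi_R^2L}m\le C\Delta^2\Big(\frac Tm+\frac{dT}m\Big(\frac{4096B}m\Big)^{R-1}\Big).$$
This is below $\Delta^2$ once $m$ exceeds a large absolute multiple of $T+B(dT/B)^{1/R}$. ∎

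### E.2 Proof of Theorem 4(2)

By using fewer batches if necessary, assume $R\le\log_2(320/\Delta^2)$. Put
$$\kappa=(320/\Delta^2)^{1/R}\ge2,\qquad D=\lceil\alpha^{-1}\log(80/\Delta)\rceil,\qquad n_0=\lceil12\kappa/\alpha\rceil.$$

**The algorithm.** Each batch has blocks $k=0,\dots,D-1$. Initialize $v_k^0=0$ for all $k$. In block $k$ of batch $r$, encourage
$$n_{k,i}^r=n_0+\big\lceil6\kappa^r|v_{k,i}^{r-1}|/\alpha\big\rceil$$
users toward $i$. Let $\bar x_{k,i}^r$ and $\bar y_{k,i}^r$ be their averages. After the batch, compute
$$v_0^r=e_1-e_2,\qquad v_{k+1}^r=\sum_iv_{k,i}^r(e_i-\bar x_{k,i}^r).$$
Decide by the sign of $S=\sum_{k<D}\sum_iv_{k,i}^R\bar y_{k,i}^R$.

**Bias.** Telescoping gives
$$S=\theta_1-\theta_2-\theta^\top v_D^R+\sum_{k<D}\sum_iv_{k,i}^R\bar\varepsilon_{k,i}^R.\tag{8}$$
Given the earlier blocks, the mean of $\|e_i-\bar x_{k,i}^r\|_1$ is $2(1-\Gamma_{ii})\le1-\alpha$. Hence $\mathbb E\|v_k^r\|_1\le2(1-\alpha)^k$, and $\mathbb E|\theta^\top v_D^R|\le\Delta/40$.

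**Variance.** Let $U_r=\mathbb E\sum_{k<D}\sum_i(v_{k,i}^r)^2/n_{k,i}^r$, and set $U_0=4$. The last term of (8) is a martingale sum with second moment at most $U_R$.

Put $\bar v_k=H^k(e_1-e_2)$. For $r\ge1$,
$$v_k^r-\bar v_k=-\sum_{j<k}H^{k-1-j}\sum_iv_{j,i}^r\bar\eta_{j,i}^r.$$
Given $z$, we have $\mathbb E\|H^l\eta\|^2\le\mathbb E\|H^lx\|_1^2\le(1-\alpha)^{2l}$. Orthogonality of martingale increments therefore gives
$$\sum_{k<D}\mathbb E\|v_k^r-\bar v_k\|^2\le U_r/\alpha.$$
This also holds for $r=0$, because $\|\bar v_k\|_1\le2(1-\alpha)^k$.

Coordinatewise,
$$(v^r)^2\le3(v^{r-1})^2+3(v^{r-1}-\bar v)^2+3(v^r-\bar v)^2.$$
Divide by $n_{k,i}^r$. Use $n_{k,i}^r\ge6\kappa^r|v_{k,i}^{r-1}|/\alpha$ for the first term and $n_{k,i}^r\ge n_0$ for the others. Summing and taking expectations,
$$U_r\le\kappa^{-r}+\frac{U_{r-1}+U_r}{4\kappa}.$$
Induction gives $U_r\le4\kappa^{-r}$, so $U_R\le\Delta^2/80$. Each error term in (8) thus reaches $\Delta/2$ in absolute value with probability at most $1/20$.

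**Sample size.** The expected number of users is at most
$$RDd(n_0+1)+12\alpha^{-2}\sum_{r\le R}\kappa^r\le C\alpha^{-2}\big(Rd\Delta^{-2/R}\log(1/\Delta)+\Delta^{-2}\big).$$
Abort before exceeding 20 times this bound. The total error is at most $3/20$. ∎

### E.3 Proof of Theorem 4(3)

Run Algorithm 2 with $n=\lceil2400/(\alpha\Delta^2)\rceil$. For a record $t$ that is read, let $s_t$ be the sign of its token. Every step preserves the identity
$$\sum_{t\text{ read}}s_tx_t+\sum_{\text{tokens }(i,s)}se_i=n(e_1-e_2).$$
Consequently, at the end,
$$\frac Sn=\theta_1-\theta_2-\frac1n\sum_{\text{tokens }(i,s)}s\theta_i+\frac1n\sum_{t\text{ read}}s_t\varepsilon_t.\tag{9}$$

Consider a token processed with $\ell$ users, each of whom fails to comply with probability $\beta$. The expected number of tokens it leaves, including itself, is $\sum_{j=1}^\ell\beta^j+\beta^\ell$. This increases with $\beta$. At the largest value $\beta=1-p$, it equals
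$$q(1+\alpha\beta^{\ell-1})\le q\exp(\alpha2^{1-\ell}).$$

Since $\alpha\sum_{k\ge1}2^{-\alpha k}\le1/\log2$, the expected number of tokens after batch $k$ is at most $10nq^k$. The expected number of users is thus at most
$$10n\sum_{k\ge1}(2+\alpha k)(1-\alpha)^{k-1}=30n/\alpha.$$

The token term in (9) has expected absolute value at most $10q^R\le\Delta/40$. Whether a record is read depends only on earlier records. So the noise term is a martingale sum with second moment at most $30/(n\alpha)\le\Delta^2/80$.

Each term therefore reaches $\Delta/2$ in absolute value with probability at most $1/20$. Abort before using more than $600n/\alpha=O(\alpha^{-2}\Delta^{-2})$ users. The total error is at most $3/20$. ∎
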